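\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{appxlemma}{Lemma}[section]

\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\E{\mathbb E}
\def\Hc{\mathcal H}
\def\Pc{\mathcal P}
\DeclareMathOperator{\relu}{relu}
\DeclareMathOperator{\re}{Re}
\def\mker{m_{\mathrm{ker}}}
\def\msm{m_{\mathrm{smooth}}}
\def\mrelu{m_{\mathrm{relu}}}
\def\mall{m_{\mathrm{all}}}
\def\mlin{m_{\mathrm{lin}}}

\title{Signal Preservation, Depth, and the Cost of Smoothness\\ in Deep Convolutional Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep convolutional kernel representations are nearly translation invariant, stable to deformations, and injective. The known inverse is an unstable deconvolution, and Bietti and Mairal asked whether non-linear measurements allow a more stable one. We answer this question for one-dimensional digital signals and networks without subsampling, with matching upper and lower bounds. Let $m$ be the least distance between the representations of two binary signals of length $N$, after $n$ layers whose Gaussian pooling scales grow geometrically up to $N$. Linear measurements give $m\le\exp(-cN^{1/3})$. For the multilayer kernel, we prove that $\log\log(1/m)$ is of order $(\log N)/n+\sqrt{\log N}$. No network with smooth non-expansive layers has a better order, whatever its width and even if its weights are fitted to the two signals. For ReLU networks with fitted weights and unit spectral norms, the order is $(\log N)/n+\log\log N$. Thus a fixed kernel has the best possible order up to depth $\sqrt{\log N}$, and further depth improves the order only for non-smooth layers. In particular, a single pair of signals separates ReLU networks from all smooth networks and from their own neural tangent kernel.
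\end{abstract}

\section{Introduction}

A convolutional representation should forget translations and small deformations, and should keep the rest of the signal. The first requirement is understood quantitatively. It was analyzed by \citet{mallat} for the scattering transform, and by \citet{bm} for convolutional neural networks (CNNs) and for the multilayer kernel behind convolutional kernel networks \citep{mairal}. Since a constant map is perfectly stable, these guarantees take their meaning from the second requirement.

Much less is known about it. \citet[Section 2.1]{bm} prove that their representation is injective, by evaluating linear functions at each layer and deconvolving the pooling filters. They observe that this inverse can be unstable, and leave open whether the non-linear functions in the reproducing kernel Hilbert spaces (RKHSs) can do better. This question bears on the purpose of the whole construction. A single Gaussian blur is also nearly invariant, stable and injective. These three properties therefore do not distinguish a deep network from a linear filter, or a fixed kernel from a trained network.

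In this work, we replace injectivity by the amount of noise that the representation tolerates before two signals can be confused. We determine its order as a function of the architecture and of the type of non-linearity.

\subsection{Summary of Main Results}

We consider binary signals of length $N$ and $n\le\log_2N$ non-expansive layers, with small patches and pooling scales $\sigma_k=N^{k/n}$. General scales are treated in Theorem~\ref{thm:main}. The \emph{margin} $m$ of a class of networks is the distance between the representations of the hardest pair of signals, under the best network of the class for that pair. We obtain the following orders, up to constant factors.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|}
\hline
class of networks & order of $\log\log(1/m)$\\
\hline
the multilayer kernel, with no learning & $(\log N)/n+\sqrt{\log N}$\\
all networks with smooth layers & $(\log N)/n+\sqrt{\log N}$\\
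\hline
ReLU networks & $(\log N)/n+\log\log N$\\
all networks & $(\log N)/n+\log\log N$\\
\hline
\end{tabular}
\end{center}

\paragraph{Non-linear measurements.}
Linear measurements cannot tolerate noise of size $\exp(-cN^{1/3})$. The deep kernel representation determines every signal under noise of size $\exp(-e^{C\sqrt{\log N}})=\exp(-N^{o(1)})$. This is optimal up to the value of $C$, so that recovery is never polynomially, or even quasi-polynomially, stable.

\paragraph{Role of depth.}
For $n\le\sqrt{\log N}$, all four classes have margin $\exp(-N^{\Theta(1/n)})$. In this range the order is set by the depth, and it cannot be improved by width, by learning, or by the choice of activation.

\paragraph{Role of smoothness.}
For larger $n$, the order for the kernel stops improving, while ReLU networks reach an inverse quasi-polynomial margin. One pair of signals is hard for all smooth networks at once, including those whose activation is a ReLU smoothed at scale $N^{-1/10}$. It is also hard for the two infinite-width kernels of ReLU networks.

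\subsection{Related Work}

Our setting and our starting question come from \citet{bm}. Lower Lipschitz bounds for a single finite-dimensional pooling layer were studied by \citet{bruna}, and the conservation of energy across layers by \citet{wiatowski}. Later analyses of convolutional kernels describe their RKHS norms and spectra \citep{bietti,misiakiewicz,cagnetta}. We are not aware of a quantitative inverse for the deep kernel that improves on deconvolution. Separations between kernels and trained networks usually concern large families of target functions \citep{allenzhu,yehudai}. Ours concerns two points, and is caused by pooling.

The closest mathematical work is on the reconstruction of strings from random subsequences. The strategy of Lemma~\ref{lem:demod} is that of \citet{bvw}, in their quasi-polynomial bound for trace reconstruction. They zoom out from the first difference between two strings, show that an abrupt start makes most Fourier coefficients non-negligible, and apply a linearity test to a ratio of Fourier transforms. We prove a continuous version with Gaussian windows, and show that the resulting statistics can be computed inside the RKHSs from small patches.

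Our hard pairs use the classical pigeonhole construction of strings with equal moments \citep[see][]{bek}. Strings of isolated bits were used against substring statistics by \citet{cheng}. Iterated substitutions, with the rate $e^{c\sqrt{\log N}}$, appear in the work of \citet{dudik} on subsequence counts. Their statistics are polynomials, whereas our layers are only assumed to be nearly additive on close patches. Finally, our ReLU networks iterate a lemma on non-periodic words due to \citet{robson}, which is also central to \citet{chase}.

\subsection{Notation and Basic Mathematical Tools}

We write $h_\sigma$ for the centered Gaussian density on $\R$ with standard deviation $\sigma$, and $h=h_1$. The symbol $\|\cdot\|$ stands for Hilbert, $L^2$ and operator norms, and $\|x\|_\infty=\sup_u\|x(u)\|$. We set $u_-=\max(-u,0)$. Positive constants $c,C$ may change from line to line, and depend only on the patch parameter $\beta$ and the kernel function $\kappa$ defined below. We write $X\asymp Y$ if $cY\le X\le CY$. Throughout, $N$ is larger than such a constant.

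\subsection{Organization of the Paper}

Section~\ref{sec:setting} defines the networks and states the main theorem. Section~\ref{sec:recovery} treats recovery from the kernel representation, Section~\ref{sec:limits} the hard pairs, and Section~\ref{sec:relu} ReLU networks. Section~\ref{sec:discussion} discusses the scope of the results. The longer proofs are in the appendices.

\section{Multilayer Convolutional Representations and their Margin}
\label{sec:setting}

We use the construction of \citet[Section 2]{bm} in dimension one.

\paragraph{Input signals.}
To a sequence $a\in[0,1]^\Z$ we associate the step function $\bar a$ equal to $a_i$ on $[i-\frac12,i+\frac12)$. Finite sequences are extended by zeros. The input is $z_0=(1,\bar a)$, with values in $\Hc_0=\R^2$. The constant channel provides bias terms.

\paragraph{Layers.}
Fix $\beta>0$. An \emph{architecture} consists of pooling scales and patches such that
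\[
\sigma_0=1,\qquad \sigma_k\ge2\sigma_{k-1},\qquad \sigma_n=N,\qquad S_k=[-\beta\sigma_{k-1},\beta\sigma_{k-1}].
\]
Its largest pooling ratio is $B=\max_k\sigma_k/\sigma_{k-1}$. Note that $n\le\log_2N$ and $N^{1/n}\le B\le N$. Let $\Pc_k=L^2(S_k,\Hc_{k-1})$, for the uniform probability measure on $S_k$, and let $P_kx(u)=x(u+\cdot)\in\Pc_k$. A \emph{network} is a sequence of non-expansive maps $\varphi_k:\Pc_k\to\Hc_k$ into Hilbert spaces, with $\varphi_k(0)=0$. Its feature maps, before and after pooling, are
\[
z_k(u)=\varphi_k(P_kx_{k-1}(u))\quad(1\le k\le n),\qquad x_k=h_{\sigma_k}*z_k\quad(0\le k\le n).
\]
We write $x_k(a)$ and $z_k(a)$ to show the input, and set $\Phi(a)=x_n(a)$. All feature maps are bounded by $\sqrt2$. The distance between $x_k(a)$ and $x_k(a')$ is non-increasing in $k$, both in $L^2$ and in $L^\infty$.

Subtracting $x_k(0)$ at each layer gives a non-expansive network acting on $\bar a\in L^2$. Hence all these networks obey the same stability bound of \citet[Theorem 7 and Remark 8]{bm}, with deformation constant $C(1+n)$ and translation constant $C/N$.

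\paragraph{The kernel network.}
Here $\Hc_k$ is the RKHS, and $\varphi_k$ the feature map, of the kernel
\[
K(p,p')=\|p\|\,\|p'\|\,\kappa\Big(\frac{\langle p,p'\rangle}{\|p\|\,\|p'\|}\Big),\qquad \kappa(t)=\sum_{j\ge0}b_jt^j,\quad b_j\ge0,\quad\kappa(1)=\kappa'(1)=1.
\]
These conditions imply $\kappa(t)\ge t$ on $[-1,1]$. We also assume
\begin{equation}\tag{K}\label{eq:K}
\kappa(t)-t\le C(1-t)^{3/2},\qquad b_1>0,\qquad b_{2j}\ge e^{-Cj^2}\quad(j\ge1).
\end{equation}
This holds for the exponential kernel $e^{t-1}$, the inverse polynomial kernel $1/(2-t)$, and the arc-cosine kernel. For the last one, $b_1=\frac12$ and $\kappa''(t)=1/(\pi\sqrt{1-t^2})$.

\paragraph{Linear, ReLU and smooth networks.}
A network is \emph{linear} if all $\varphi_k$ are linear. It is a \emph{ReLU network} if each $\Hc_k$ is a Euclidean space and $\varphi_k(p)=\relu(W_kp)$ with $\|W_k\|\le1$. Call a patch \emph{attainable} if it equals $P_kx_{k-1}(a)(u)$ for some $a\in[0,1]^\Z$ and $u\in\R$. A network is \emph{smooth} if
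\begin{equation}\tag{S}\label{eq:S}
\Big\|\sum_i\lambda_i\varphi_k(p_i)\Big\|\le\Big\|\sum_i\lambda_ip_i\Big\|+N^{1/20}\,\|\lambda\|_1\max_{i,j}\|p_i-p_j\|^{3/2}
\end{equation}
for all $k$, all finite families of attainable patches $p_i$, and all real $\lambda_i$ with $\sum_i\lambda_i=0$.

\begin{lemma}[Examples of smooth networks]\label{lem:smooth}
The kernel network is smooth, and its attainable patches satisfy $1\le\|p\|\le\sqrt2$. A CNN of any width, with layers $\varphi_k(p)=\phi(W_kp)$, is smooth if $\|W_k\|\le1$ and the activation satisfies $\phi(0)=0$, $|\phi'|\le1$ and $|\phi''|\le N^{1/10}$.
\end{lemma}

\begin{proof}
We have $\langle z_0(u),z_0(v)\rangle\ge1$ for all $u,v$. This property is preserved by pooling, by patch extraction, and by the kernel map, since $K(p,p')\ge\langle p,p'\rangle$. Thus $\|p\|\ge1$. If $t$ is the cosine of the angle between two attainable patches, then $\|p\|\|p'\|(1-t)\le\frac12\|p-p'\|^2$, so \eqref{eq:K} gives $0\le K(p,p')-\langle p,p'\rangle\le C\|p-p'\|^3$. Expanding $\|\sum_i\lambda_i\varphi_k(p_i)\|^2$ yields \eqref{eq:S}.

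For the CNN, expand $\varphi_k$ to first order at $p_1$. The derivative has norm at most $1$, and the remainder at $p_1+v$ is at most $\min(2\|v\|,\frac12N^{1/10}\|v\|^2)\le N^{1/20}\|v\|^{3/2}$.
\end{proof}

\paragraph{Margin.}
For a class $\mathcal C$ of networks with a given architecture, define
\[
m(\mathcal C)=\min_{a\ne a'\in\{0,1\}^N}\ \sup_{\Phi\in\mathcal C}\ \|\Phi(a)-\Phi(a')\|.
\]
We write $\mker$ when $\mathcal C$ contains only the kernel network, and $\mlin,\msm,\mrelu,\mall$ for the linear, smooth, ReLU and arbitrary networks. The nearest-neighbor decoder recovers every binary signal from its kernel representation under any noise of norm less than $\mker/2$, and no decoder tolerates more.

\begin{theorem}[Order of the margin]\label{thm:main}
For every architecture,
\begin{align*}
\log\log\frac1\mker\ \asymp\ \log\log\frac1\msm\ &\asymp\ \log B+\sqrt{\log N},\\
\log\log\frac1\mrelu\ \asymp\ \log\log\frac1\mall\ &\asymp\ \log B+\log\log N.
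\end{align*}
\end{theorem}

\begin{proof}
We have $\mker\le\msm\le\mall$ and $\mrelu\le\mall$. The upper bounds on the double logarithms follow from Theorems~\ref{thm:recovery} and~\ref{thm:relu} below. Theorem~\ref{thm:limits}(ii) gives $\log(1/\mall)\ge\log N$, and also $\log(1/\mall)\ge cB^{1/4}$ when $B\ge\log^5N$. Hence $\log\log(1/\mall)\ge c(\log B+\log\log N)$. Theorem~\ref{thm:limits}(iii) supplies the term $\sqrt{\log N}$.
\end{proof}

\section{Signal Recovery from Non-Linear Measurements}
\label{sec:recovery}

Our recovery result covers digital signals of any bit depth.

\begin{theorem}[Recovery from the kernel representation]\label{thm:recovery}
Let $q\ge1$. Let $a\ne a'$ in $[0,1]^N$ satisfy $|a_i-a_i'|\ge2^{-q}$ at the first index where they differ. Then the kernel network satisfies
\[
\|\Phi(a)-\Phi(a')\|\ge\exp\big(-(qB)^Ce^{C\sqrt{\log N}}\big).
\]
\end{theorem}

The proof, given in Appendix~\ref{app:recovery}, has two parts. We first move the difference between the signals to low frequencies by a cascade of products. We then compute this cascade inside the RKHSs.

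\paragraph{Demodulation.}
For a bounded real function $y$, let
\[
V_sy(u,\omega)=\int h_s(v)e^{-i\omega v}y(u+v)\,dv.
\]
A \emph{demodulation at scale $s$} is a map $y\mapsto\re\big(\zeta\prod_{j=1}^\nu V_sy(\cdot,\omega_j)\big)$ with $1\le\nu\le4$, $|\zeta|=1$ and $|\sum_j\omega_j|\le1/s$. It preserves the bound $|y|\le1$. Each frequency $\omega_j$ may be high, but the output varies slowly because the frequencies nearly cancel.

We say that a real function $\Delta$ has an \emph{$(s,\mu)$-onset} if it extends to an entire function with
\begin{equation}\label{eq:onset}
|\Delta(0)|\ge e^{-\mu},\qquad|\Delta(u+iv)|\le\exp\Big(\mu-\frac{u_-^2}{8s^2}+\frac{3v^2}{s^2}\Big)\quad(u,v\in\R).
\end{equation}
Such a function is negligible far to the left of the origin and visible at the origin.

\begin{lemma}[Change of scale]\label{lem:demod}
Let $y,y'$ be real functions bounded by $1$ whose difference $\Delta$ has an $(s,\mu)$-onset, with $\mu\ge1$. Let $\frac32\le s'/s\le e^\mu$. Then:
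\begin{enumerate}
\item[(a)] $|V_{s'}\Delta(0,\omega)|\ge e^{-C\mu}$ for some $|\omega|\le2\sqrt\mu/s$;
\item[(b)] some demodulation at scale $s'$, with all $|\omega_j|\le2\sqrt\mu/s$, maps $y,y'$ to functions whose difference has an $(s',C\mu)$-onset.
\end{enumerate}
\end{lemma}

\paragraph{Construction in the RKHS.}
The loss in Lemma~\ref{lem:demod} is a constant factor in $\mu$, however large the allowed ratio $s'/s$ is. This ratio is paid for in the RKHS norm, where it costs a factor $\exp((\mu s'/s)^C)$ that does not feed back into $\mu$. With $L$ demodulations, the logarithm of the total cost is about $C^LN^{C/L}$, which is smallest for $L\asymp\sqrt{\log N}$.

\section{Limits of Signal Preservation}
\label{sec:limits}

\begin{theorem}[Hard pairs]\label{thm:limits}
For every architecture,
\begin{enumerate}
\item[(i)] $\mlin\le\exp(-cN^{1/3})$;
\item[(ii)] $\mall\le\min\big(1/N,\ C\sqrt N\exp(-cB^{1/4})\big)$;
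\item[(iii)] $\msm\le\exp(-e^{c\sqrt{\log N}})$.
\end{enumerate}
\end{theorem}

Linear measurements at every layer of the kernel network give access to the output of a linear network. Part (i) and Theorem~\ref{thm:recovery} thus show that non-linear measurements are more stable once the depth exceeds a constant and the scales are geometric.

\paragraph{Idea of the construction.}
Suppose that two signals have representations at distance $\delta$. Use them as letters, spaced far apart, to write two words whose first moments agree. In a smooth network, the effects of changing several letters add up, with an error of order $\delta^{3/2}$. Pooling then cancels the additive part, because the moments agree. The two words are therefore at distance about $\delta^{3/2}$, and can serve as new letters. A signal of length $N$ has room for $c\sqrt{\log N}$ such substitutions. The proof is in Appendix~\ref{app:limits}.

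\section{Link with ReLU Networks}
\label{sec:relu}

Small changes need not add up at the kink of a ReLU, and the previous obstruction disappears.

\begin{theorem}[Margin of ReLU networks]\label{thm:relu}
For all $a\ne a'$ in $\{0,1\}^N$, there is a ReLU network of width at most $N^{CB}$ such that
\[
\|\Phi(a)-\Phi(a')\|\ge\exp\big(-(B\log N)^C\big).
\]
\end{theorem}

Each layer of this network, built in Appendix~\ref{app:relu}, marks the occurrences of one non-periodic pattern among the marks of the previous layer. These occurrences are far apart, so pooling does not mix them.

\paragraph{Infinite-width limits.}
The arc-cosine kernel describes ReLU networks with infinitely many random filters, and is smooth by Lemma~\ref{lem:smooth}. The associated neural tangent kernel has the feature maps \citep{bmntk}
\[
y_0=x_0,\qquad y_k=h_{\sigma_k}*\big(\varphi^\circ(P_kx_{k-1})\otimes P_ky_{k-1},\ z_k\big).
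\]
Here $x_k,z_k$ are the maps of the arc-cosine network, and $\langle\varphi^\circ(p),\varphi^\circ(p')\rangle=1-\angle(p,p')/\pi$. These layers are not Lipschitz, but the hard pair remains hard.

\begin{proposition}[Neural tangent kernel]\label{prop:ntk}
If $B\le e^{\sqrt{\log N}}$, the pair constructed for Theorem~\ref{thm:limits}(iii) also satisfies $\|y_n(a)-y_n(a')\|\le\exp(-e^{c\sqrt{\log N}})$.
\end{proposition}

\paragraph{Model complexity.}
Consider predictions $f(a)=\langle w,\Phi(a)-\Phi(0)\rangle$. The least $\|w\|$ for which $f(a)-f(a')\ge1$ is $1/\|\Phi(a)-\Phi(a')\|$. For a kernel, this is the least RKHS norm. For a CNN with unit spectral norms in its hidden layers, it is the product of all spectral norms. These are the two complexity measures of \citet[Section 4]{bm}, and the previous results separate them.

\begin{corollary}[Separation on two points]
If $B\le4$, there are two binary signals of length $N$ that a ReLU network of polynomial width separates with complexity $\exp(\log^CN)$. Separating them requires complexity $\exp(e^{c\sqrt{\log N}})$ with the multilayer kernel, with the neural tangent kernel, and with every smooth network.
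\end{corollary}

\section{Discussion and Concluding Remarks}
\label{sec:discussion}

\citet{bm} recommend many layers with small pooling ratios. Theorem~\ref{thm:main} shows that, for small patches, this is necessary for signal preservation in every network. It also identifies the depth beyond which replacing ReLUs by a smooth kernel has a cost.

Our results concern worst-case signals and Gaussian pooling, and they determine $\log\log(1/m)$ only up to constant factors. They apply to the representation without subsampling, for which deformation stability was established. The hard pairs rely on exact translation equivariance, and we make no claim about strided networks. We do not give an efficient decoder, and the ReLU weights are constructed for each pair, not obtained by gradient descent. Finally, the hard pairs can be placed along one row of an image, but Theorems~\ref{thm:recovery} and~\ref{thm:relu} use the first difference between two signals. Their extension to higher dimensions remains open.

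\appendix

\section{Useful Mathematical Tools}

We use repeatedly the bound $\|h^{(j)}\|_1\le\sqrt{j!}$. It follows from the Cauchy--Schwarz inequality, since $h^{(j)}/h$ is, up to sign, a Hermite polynomial with squared norm $j!$ in $L^2(h)$.

\begin{appxlemma}[Filters computed from a small patch]\label{lem:read}
Let $T\ge2$. Let $F(v)=h(v)e^{i\omega v}$ with $|\omega|\le T$, or $F(v)=h_\epsilon(v-o)$ with $1/T\le\epsilon\le1$ and $|o|\le T$. There is a function $g$ supported in $[-\beta/2,\beta/2]$, real if $F$ is real, with $\|g\|_\infty\le\exp(T^C)$ and $\|g*h-F\|_1\le e^{-T}$.
\end{appxlemma}

\begin{proof}
First let $F=h(\cdot-\zeta)=\sum_j(-\zeta)^jh^{(j)}/j!$, with $\zeta$ complex and $|\zeta|\le T$. The terms beyond $J=\lceil20T^2\rceil$ have total $L^1$ norm at most $2^{-J}\le e^{-T}/2$. Let $\rho$ be the density of a sum of $J+1$ independent uniform variables on $[-\tau,\tau]$, and put $g=\sum_{j\le J}(-\zeta)^j\rho^{(j)}/j!$. Then $g*h$ is the convolution of $\rho$ with the truncated series. Moreover,
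\[
\|\rho*F-F\|_1\le(J+1)\tau\|F'\|_1\le\tau e^{CT^2},\qquad\|\rho^{(j)}\|_\infty\le\tau^{-j-1}\quad(j\le J).
\]
The choice $\tau=e^{-C'T^2}$, with $C'$ large, gives the claim for this $F$.

The first case of the lemma follows from $h(v)e^{i\omega v}=e^{-\omega^2/2}h(v-i\omega)$. For the second, write $h_\epsilon(v-o)=\E\,h(v-o-i\sqrt{1-\epsilon^2}Z)$ with $Z$ standard Gaussian. Since $\|h(\cdot-it)\|_1=e^{t^2/2}$, the event $|Z|>T^3$ contributes at most $\epsilon^{-1}\Pr(|Z|>\epsilon T^3)\le e^{-T}/2$ in $L^1$. On its complement, use the construction above with $2T^3$ in place of $T$, average over $Z$, and take the real part.
\end{proof}

\begin{appxlemma}[Locality]\label{lem:local}
In any network, if $\bar a=\bar a'$ on $[u-R,u+R]$, then the values of $x_k$ at $u$ for the two inputs differ by at most $C\exp(-cR^2/\sigma_k^2)$. The same bound holds for $z_{k+1}$. Consequently, for $a,a'\in\{0,1\}^N$ and $k\le n$,
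\begin{equation}\label{eq:suptol2}
\|\Phi(a)-\Phi(a')\|^2\le CN\,\|x_k(a)-x_k(a')\|_\infty.
\end{equation}
\end{appxlemma}

\begin{proof}
By Jensen's inequality and non-expansiveness, the squared difference is at most $\E|\bar a-\bar a'|^2(u+Z)\le\Pr(|Z|>R)$. Here $Z$ is the sum of a Gaussian of variance at most $\frac43\sigma_k^2$, due to pooling, and of a variable bounded by $2\beta\sigma_k$, due to the patches. This proves the first claim. For $k=n$, it shows that $\Phi(a)-\Phi(a')$ has $L^1$ norm at most $CN$, and \eqref{eq:suptol2} follows.
\end{proof}

\begin{appxlemma}[Words with equal moments]\label{lem:prouhet}
Let $r$ be a large enough integer and $M=r^3$. There are distinct binary words $w,w'$, indexed by $0,\dots,M-1$, such that $\lambda=w-w'$ satisfies $\sum_i\lambda_i=0$ and
\[
\Big\|\sum_i\lambda_ih_\sigma(\cdot-iG)\Big\|_1\le e^{-r}\qquad\text{whenever }\sigma\ge MG>0.
\]
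\end{appxlemma}

\begin{proof}
The vector $(\sum_iw_ii^j)_{0\le j<r}$ takes at most $(2M)^{r^2}<2^M$ values, so two words share it. By Taylor's formula, the norm is at most $M(MG)^r\|h_\sigma^{(r)}\|_1/r!\le M/\sqrt{r!}\le e^{-r}$.
\end{proof}

\section{Proofs of the Recovery Results}
\label{app:recovery}

\subsection{Proof of Lemma~\ref{lem:demod}}

Rescale so that $s=1$. Let $Y(\omega)=V_{s'}y(0,\omega)$, define $Y'$ likewise, and put $D=Y-Y'$. The function $D$ is entire and is the Fourier transform of $h_{s'}\Delta$.

\paragraph{Many frequencies carry the difference.}
Let $\omega\in\R$ and $\theta\ge0$. In the integral defining $D(\omega-i\theta)$, move the contour to $\R-i\omega/8$. By \eqref{eq:onset}, the bound $|h_{s'}(v-i\tau)|\le h_{s'}(v)e^{\tau^2}$, and the inequality
\begin{equation}\label{eq:tilt}
-v_-^2/8\le\theta v+2\theta^2\qquad(v\in\R),
\end{equation}
we obtain
\begin{equation}\label{eq:D}
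|D(\omega-i\theta)|\le\exp(\mu+2\theta^2-\omega^2/16).
\end{equation}
Put $\alpha=\sqrt\mu$. Fourier inversion gives
\[
\Big|\int D(\omega-i\alpha)\,d\omega\Big|=2\pi h_{s'}(0)|\Delta(0)|\ge2e^{-2\mu}.
\]
By \eqref{eq:D}, the range $|\omega|>12\alpha$ contributes at most $e^{-2\mu}$. Hence $|D(\omega_0-i\alpha)|\ge e^{-C\mu}$ for some $|\omega_0|\le12\alpha$.

The function $U=9\mu-\log|D|$ is superharmonic, and it is non-negative on the strip $-2\alpha\le\operatorname{Im}\le0$ by \eqref{eq:D}. It therefore dominates the Poisson integral of its boundary values. Seen from $\omega_0-i\alpha$, the harmonic measure of the strip has density $\big(4\alpha\cosh\frac{\pi(\xi-\omega_0)}{2\alpha}\big)^{-1}$ at $\xi\in\R$, which is at least $c/\alpha$ on $[0,2\alpha]$. Thus $\int_0^{2\alpha}U(\xi)\,d\xi\le C\mu\alpha$.

Call $\xi\in[-2\alpha,2\alpha]$ \emph{good} if $|D(\xi)|\ge\delta:=e^{-C'\mu}$. Averaging $U(\xi)+U(\xi+t)$ over $\xi\in[0,\alpha]$ shows that, for $C'$ large enough,
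\begin{equation}\label{eq:good}
\text{for every }t\in[0,\alpha],\text{ there is }\xi\in[0,\alpha]\text{ such that }\xi\text{ and }\xi+t\text{ are good.}
\end{equation}
This proves (a). Since $y,y'$ are real, the good set is symmetric.

\paragraph{Some product sees the difference.}
Let $J=\lceil\alpha s'\rceil$ and $\varepsilon=c_0\delta^5/J$, where $c_0$ is a small absolute constant. Then $\varepsilon\ge e^{-C\mu}$. Call a tuple of at most four good frequencies \emph{admissible} if its sum is at most $1/s'$ in absolute value. Suppose that
\begin{equation}\label{eq:agree}
\Big|\prod_jY(\omega_j)-\prod_jY'(\omega_j)\Big|\le\varepsilon\qquad\text{for all admissible tuples.}
\end{equation}
If $\xi$ is good, one of $|Y(\xi)|,|Y'(\xi)|$ is at least $\delta/2$, and the tuple $(\xi,-\xi)$ gives $|Y(\xi)|\ge\delta/3$. The ratio $\chi=Y'/Y$ is thus defined on the good set. It satisfies $\chi(-\xi)=\overline{\chi(\xi)}$, and $|\prod_j\chi(\omega_j)-1|\le81c_0\delta/J$ for admissible tuples.

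Take a good $t\in[0,\alpha]$. For $0\le j\le J$, let $t_j=jt/J$, choose $\xi_j$ for $t_j$ by \eqref{eq:good}, and put $\psi_j=\chi(\xi_j+t_j)\chi(-\xi_j)$. Then
\[
\chi(t)=\frac{\big(\chi(t)\overline{\psi_J}\big)\ \psi_0\ \prod_{j=0}^{J-1}\big(\psi_{j+1}\overline{\psi_j}\big)}{\prod_{j=0}^J|\psi_j|^2}.
\]
Each of the $2J+3$ factors on the right is the product of $\chi$ over an admissible tuple. For small $c_0$, this gives $|\chi(t)-1|<\delta$. But $|\chi(t)-1|=|D(t)|/|Y(t)|\ge\delta$, a contradiction.

So \eqref{eq:agree} fails for some tuple. For a suitable $\zeta$, the corresponding demodulation produces a difference $\Delta^+$ with $|\Delta^+(0)|\ge\varepsilon$.

\paragraph{The new onset.}
For $z=u+iv$ and any bounded function $f$,
\[
|e^{-i\omega z}V_{s'}f(z,\omega)|=\Big|\int h_{s'}(t-z)e^{-i\omega t}f(t)\,dt\Big|\le e^{v^2/(2s'^2)}\,(h_{s'}*|f|)(u).
\]
Write the real part in the demodulation as the mean of the products with parameters $(\zeta,\omega_j)$ and $(\bar\zeta,-\omega_j)$. This extends $\Delta^+$ to an entire function. Telescoping the products and using $|\sum_j\omega_j|\le1/s'$, we get
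\[
|\Delta^+(u+iv)|\le4\exp\big(|v|/s'+2v^2/s'^2\big)\,(h_{s'}*|\Delta|)(u).
\]
By \eqref{eq:tilt}, the last factor is at most $\exp(\mu+\theta u+(2+s'^2/2)\theta^2)\le\exp(\mu+\theta u+2s'^2\theta^2)$ for all $\theta\ge0$. Take $\theta=u_-/(4s'^2)$ and use $|v|/s'\le\frac14+v^2/s'^2$. This shows that $\Delta^+$ has an $(s',C\mu)$-onset. \qed

\subsection{Construction of Demodulations in the RKHS}

The kernel $K$ has the explicit feature map $p\mapsto(\sqrt{b_j}\|p\|^{1-j}p^{\otimes j})_{j\ge0}$. As in \citet{zhang} and \citet[Lemma 11]{bm}, it follows that, for $g_1,\dots,g_j\in\Pc_k$ and $b_j>0$,
\begin{equation}\label{eq:monomial}
p\mapsto\|p\|^{1-j}\prod_{i=1}^j\langle g_i,p\rangle\quad\text{lies in }\Hc_k,\text{ with norm at most }b_j^{-1/2}\prod_{i=1}^j\|g_i\|.
\end{equation}
Below, we allow $g$ in the complexification of $\Pc_k$ and extend the pairing linearly. We define $\Pc_{n+1}$ and $P_{n+1}$ as for the other layers, and we let $T\ge\log N$.

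\begin{appxlemma}[Windowed Fourier coefficients]\label{lem:transport}
Let $0\le k<k'\le n+1$, $s^2=\sum_{j=k}^{k'-1}\sigma_j^2$ and $|\omega|\le T/s$. For every $f\in\Hc_k$, there is a complex $g\in\Pc_{k'}$ with $\|g\|\le\exp(T^C)\|f\|$ such that, for all inputs and all $u$, the function $y=\langle f,z_k\rangle$ satisfies
\[
|\langle g,P_{k'}x_{k'-1}(u)\rangle-V_sy(u,\omega)|\le2e^{-T}\|y\|_\infty.
\]
\end{appxlemma}

\begin{proof}
Put $f_k=f$ and $\tau=e^{-3T}$. For $k<j<k'$, let $f_j(p)=\frac1{2\tau}\int_{-\tau}^\tau\langle f_{j-1},p(v)\rangle\,dv$. By \eqref{eq:monomial}, $\|f_j\|\le C(N/\tau)^{1/2}\|f_{j-1}\|$, so $\|f_{k'-1}\|\le e^{CT^2}\|f\|$. By construction, $\langle f_{k'-1},x_{k'-1}\rangle=h_s*\rho*y$, where $\rho$ is a probability measure on $[-n\tau,n\tau]$.

We have $V_sy(\cdot,\omega)=(h_se^{i\omega\cdot})*y$ and $s\le2\sigma_{k'-1}$. Lemma~\ref{lem:read}, rescaled by $s$, gives a filter supported in $S_{k'}$ that computes $V_s(\rho*y)(u,\omega)$ from $h_s*\rho*y$ within $e^{-T}\|y\|_\infty$. Removing $\rho$ changes this value by at most $n\tau(1+T)\|y\|_\infty\le e^{-T}\|y\|_\infty$.
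\end{proof}

\begin{appxlemma}[Products]\label{lem:product}
Let $g_1,\dots,g_\nu\in\Pc_k$ be complex, with $\nu\le4$ and norms at most $R\ge1$. There is $f\in\Hc_k$ with $\|f\|\le\exp(T^C)R^4$ such that, on attainable patches,
\[
\Big|f(p)-\re\prod_i\langle g_i,p\rangle\Big|\le e^{-T}\prod_i|\langle g_i,p\rangle|.
\]
\end{appxlemma}

\begin{proof}
Averaging the constant channel over the patch at each layer gives $g_0\in\Pc_k$ with $\|g_0\|\le b_1^{-n/2}\le N^C$ and $\langle g_0,p\rangle=1$ on attainable patches. Adding factors equal to $g_0$, we may take $\nu=4$. Let $Q$ be the Taylor polynomial of $t^{-3/2}$ at $1$ of degree $\lceil CT\rceil$. Its error on $[\frac12,1]$ is at most $e^{-T}$, and the absolute values of its coefficients sum to at most $e^{C'T}$. Define
\[
f(p)=\|p\|^{-3}\,Q\Big(\frac{\langle g_0,p\rangle^2}{\|p\|^2}\Big)\,\re\prod_{i=1}^4\langle g_i,p\rangle.
\]
On attainable patches, the argument of $Q$ is $\|p\|^{-2}\in[\frac12,1]$ by Lemma~\ref{lem:smooth}, which gives the approximation. Moreover, $f$ is a combination of functions \eqref{eq:monomial} of even degrees between $4$ and $CT$. The norm bound follows from \eqref{eq:K}.
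\end{proof}

\subsection{Proof of Theorem~\ref{thm:recovery}}

\paragraph{Choice of layers.}
Let $r=e^{\sqrt{\log N}}$, $k_0=0$ and $k_1=1$. Given $k_l\le n$ with $l\ge1$, let $k_{l+1}$ be the least $k\le n$ with $\sigma_{k-1}\ge r\sigma_{k_l-1}$, or $n+1$ if there is none. We reach $k_{L+1}=n+1$ for some $L\le1+\sqrt{\log N}$. Put $s_l^2=\sum_{j=k_l}^{k_{l+1}-1}\sigma_j^2$. Then $s_0=1$ and $1\le s_l/\sigma_{k_{l+1}-1}\le2/\sqrt3$, so that $\frac32\le s_l/s_{l-1}\le2rB$.

\paragraph{The cascade.}
Translate the coordinates so that the first differing sample occupies $[t,t+1)$, with $t=q+2$. Let $y_0=\bar a$ and $y_1=h*\bar a$, which is a demodulation at scale $s_0$. Primes denote the same functions for $a'$. The Gaussian tail $\Lambda(t)=\int_t^\infty h$ satisfies $\Lambda(t+1)\le e^{-t}\Lambda(t)$. Hence
\[
|y_1(0)-y_1'(0)|\ge(2^{-q}-2e^{-t})\Lambda(t)\ge e^{-Cq^2},\qquad|(y_1-y_1')(u+iv)|\le e^{(v^2-u_-^2)/2}.
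\]
So $y_1-y_1'$ has an $(s_0,\mu_1)$-onset with $\mu_1=C(q^2+\log(2rB))$.

For $l=1,\dots,L-1$, apply Lemma~\ref{lem:demod}(b) with $(s,s')=(s_{l-1},s_l)$ to define $y_{l+1},y_{l+1}'$. Then apply part (a) with $(s_{L-1},s_L)$. With $\mu=C^L\mu_1$, we obtain a frequency $\omega$ such that
\begin{equation}\label{eq:ideal}
|V_{s_L}(y_L-y_L')(0,\omega)|\ge e^{-\mu}.
\end{equation}
All the frequencies used at scale $s_l$, including $\omega$, are at most $4\sqrt\mu\,rB/s_l$ in absolute value.

\paragraph{Conclusion.}
Take $T=C(\mu+\sqrt\mu\,rB+\log N)\le(qBr)^C$. Start from $f_0=(0,1)\in\Hc_0$, for which $\langle f_0,z_0\rangle=y_0$. Lemmas~\ref{lem:transport} and~\ref{lem:product} give successively $f_l\in\Hc_{k_l}$ such that, for both inputs, $\|\langle f_l,z_{k_l}\rangle-y_l\|_\infty\le\varepsilon_l$, with
\[
\varepsilon_{l+1}\le C(\varepsilon_l+e^{-T}),\qquad\|f_{l+1}\|\le\exp(T^C)\max(1,\|f_l\|)^4.
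\]
The first recursion holds because $V_s$ does not increase the supremum norm and $|y_l|\le1$. In particular, the errors are not multiplied by the large norms $\|f_l\|$, and $\varepsilon_l\le C^le^{-T}\le1$.

A last use of Lemma~\ref{lem:transport}, with \eqref{eq:ideal}, gives $g$ such that $\log\|g\|\le4^{L+1}T^C\le(qBr)^C$ and
\[
|\langle g,P_{n+1}(\Phi(a)-\Phi(a'))(0)\rangle|\ge e^{-\mu}-C^{L+1}e^{-T}\ge e^{-\mu}/2.
\]
The patch on the left has norm at most $\|\Phi(a)-\Phi(a')\|$, since $|S_{n+1}|\ge1$. The Cauchy--Schwarz inequality concludes the proof. \qed

\section{Proofs Related to the Hard Pairs}
\label{app:limits}

\subsection{Substitution}

Let $r,M,w,w',\lambda$ be as in Lemma~\ref{lem:prouhet}, with the words extended by zeros to $\Z$. Let $e_i$ be the indicator sequence of $i$. Consider binary sequences $a\ne a'$ with $\bar a,\bar a'$ supported in $[-\ell,\ell]$, where $\ell$ is an integer, and put $G=r\ell$. For $v\in\{0,1\}^\Z$, let $a_v$ be the sequence that has, centered at each $iG$, a copy of $a$ if $v_i=0$ and a copy of $a'$ if $v_i=1$. For a feature map $F$, define
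\[
\Gamma F=F(a_w)-F(a_{w'})-\sum_i\lambda_iF(a_{e_i}).
\]
The coefficients of this combination sum to zero, and their absolute values sum to at most $M+2$.

\begin{appxlemma}[Substitution]\label{lem:subst}
Let $k<n$ and $\sigma_k\le\ell$. If $r$ is larger than a constant, then in every network:
\begin{enumerate}
\item[(a)] $\|x_k(a_v)-x_k(a_{v'})\|_\infty\le\|x_k(a)-x_k(a')\|_\infty+e^{-r}$ for all $v,v'$;
\item[(b)] $\|\Gamma x_k\|_\infty\le e^{-r}$ and $\|\Gamma z_{k+1}\|_\infty\le e^{-r}$;
\item[(c)] $\|x_j(a_w)-x_j(a_{w'})\|_\infty\le\|\Gamma x_j\|_\infty+2e^{-r}$ whenever $\sigma_j\ge r^4\ell$.
\end{enumerate}
\end{appxlemma}

\begin{proof}
Fix $u$, and let $iG$ be a nearest center. No other copy meets $[u-G/3,u+G/3]$. For $F=x_k$ or $F=z_{k+1}$, Lemma~\ref{lem:local} gives
\[
F(a_v)(u)=F(a)(u-iG)+v_i\,\big(F(a')-F(a)\big)(u-iG)+O(e^{-cr^2}).
\]
This proves (a). It also proves (b), because $w_i-w_i'-\lambda_i=0$.

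For (c), note that $a_{e_i}$ is the translate of $a_{e_0}$ by $iG$. Hence
\[
\sum_i\lambda_ix_j(a_{e_i})=\Big(\sum_i\lambda_ih_{\sigma_j}(\cdot-iG)\Big)*z_j(a_{e_0}),
\]
which is bounded by $\sqrt2e^{-r}$ by Lemma~\ref{lem:prouhet}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:limits}}

\paragraph{Linear networks.}
In every network, $\Phi(e_i)-\Phi(0)=h_N(\cdot-i)*g$, where $g=z_n(e_0)-z_n(0)$ has $L^2$ norm at most $1$. For a linear network, it follows that $\Phi(w)-\Phi(w')=\sum_i\lambda_ih_N(\cdot-i)*g$. Lemma~\ref{lem:prouhet} with $r=\lfloor N^{1/3}\rfloor$ and $G=1$ gives (i).

\paragraph{All networks.}
The same identity gives $\|\Phi(e_0)-\Phi(e_1)\|\le\|h_N'\|_1\le1/N$. For the other bound, we may assume that $B$ is large. Choose $k$ with $\sigma_{k+1}=B\sigma_k$, and take $a=0$, $a'=e_0$, $\ell=\lceil\sigma_k\rceil$ and $r=\lfloor(B/2)^{1/4}\rfloor$. Then $r^4\ell\le\sigma_{k+1}\le N$, so $a_w,a_{w'}$ are distinct elements of $\{0,1\}^N$. Since $\|\Gamma x_{k+1}\|_\infty\le\|\Gamma z_{k+1}\|_\infty$, Lemma~\ref{lem:subst} gives $\|x_{k+1}(a_w)-x_{k+1}(a_{w'})\|_\infty\le3e^{-r}$. Now (ii) follows from \eqref{eq:suptol2}.

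\paragraph{Smooth networks.}
Let $r=\lceil e^{\sqrt{\log N}}\rceil$. By (ii), we may assume $B\le r$. Call a pair $a\ne a'$ of binary sequences \emph{$(\ell,\delta)$-hard} if $\bar a,\bar a'$ are supported in $[-\ell,\ell]$ and there is $k$ with $\sigma_k\le\ell$ such that $\|x_k(a)-x_k(a')\|_\infty\le\delta$ in all smooth networks.

We claim that an $(\ell,\delta)$-hard pair with $r^4\ell\le N$ and $e^{-r/2}\le\delta\le N^{-1/3}$ yields an $(r^6\ell,\delta^{5/4})$-hard pair. Let $j$ be the first layer with $\sigma_j\ge r^4\ell$, so that $j>k$ and $\sigma_j\le r^5\ell$. By Lemma~\ref{lem:subst}(a), the feature maps of all the $a_v$ are within $2\delta$ of each other from layer $k$ on. Thus \eqref{eq:S} gives
\[
\|\Gamma x_i\|_\infty\le\|\Gamma x_{i-1}\|_\infty+N^{1/20}(M+2)(2\delta)^{3/2}\qquad(k<i\le j).
\]
With Lemma~\ref{lem:subst}(b) and (c), we get $\|x_j(a_w)-x_j(a_{w'})\|_\infty\le Cnr^3N^{1/20}\delta^{3/2}$.

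Now set to zero the entries of $a_w$ and $a_{w'}$ with indices $|i|\ge\ell^+:=r^6\ell$. The truncated sequences are distinct, and differ only inside $[-r^4\ell,r^4\ell]$. Apply Lemma~\ref{lem:local} with $R=\ell^+/3\ge r\sigma_j/3$. At $|u|\le\ell^+/2$, the truncation changes $x_j(u)$ by at most $e^{-r}$. At $|u|>\ell^+/2$, the values of $x_j(u)$ for the two truncated sequences differ by at most $e^{-r}$. Since $Cnr^3N^{1/20}\le N^{1/12}\le\delta^{-1/4}$, the claim follows.

To start, let $k$ be the first layer with $\sigma_k\ge\sqrt N$, and let $\ell=\lceil\sigma_k\rceil\le2r\sqrt N$. We have $\|x_k(e_0)-x_k(e_1)\|_\infty\le\sqrt2\|h_{\sigma_k}'\|_1\le N^{-1/3}$, so $(e_0,e_1)$ is $(\ell,N^{-1/3})$-hard. Apply the claim $L=\lfloor\sqrt{\log N}/20\rfloor$ times, with successive distances $\delta_l=N^{-(5/4)^l/3}$. This is allowed, since $r^{6L}\ell\le N^{0.9}$ and $(5/4)^L\log N\le r$. A translate of the final pair lies in $\{0,1\}^N$, and \eqref{eq:suptol2} gives $\msm\le C\sqrt{N\delta_L}\le\exp(-(5/4)^L)$. \qed

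\subsection{Proof of Proposition~\ref{prop:ntk}}

Let $\Theta(p,q)=(\varphi^\circ(p)\otimes q,\varphi_k(p))$. Since $\|\varphi^\circ(p)\|=1$, all tangent features are bounded by $\sqrt{2(n+1)}$, before and after pooling. For patches of norm at least $1$, we have $\|\varphi^\circ(p)-\varphi^\circ(p')\|^2=2\angle(p,p')/\pi\le\|p-p'\|$. Replacing each $p_i$ by $p_1$ therefore shows that, for coefficients $\gamma_i$ with zero sum and patches $(p_i,q_i)$ of $(x_{k-1},y_{k-1})$,
\begin{equation}\label{eq:ntk}
\Big\|\sum_i\gamma_i\Theta(p_i,q_i)\Big\|\le\Big\|\sum_i\gamma_iq_i\Big\|+C\sqrt n\,\|\gamma\|_1\max_{i,j}\|p_i-p_j\|^{1/2}.
\end{equation}
Use \eqref{eq:ntk} with $\gamma=(1,-1)$ in the proof of Lemma~\ref{lem:local}. By the inequalities of Minkowski and Jensen, each layer adds at most $C\sqrt n\Pr(|Z|>R)^{1/4}$ to the root mean square difference. Thus Lemma~\ref{lem:local} holds for $y_k$ with an extra factor $n^{3/2}$.

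Consider the last substitution in the previous proof, from layer $k$ to layer $j$, with $\delta=\delta_{L-1}$. Locality gives $\|\Gamma y_k\|_\infty\le e^{-r}$ as in Lemma~\ref{lem:subst}(b). The arc-cosine network is smooth, so its maps $x_i(a_v)$, $i\ge k$, are within $2\delta$ of each other. Hence \eqref{eq:ntk} gives $\|\Gamma y_j\|_\infty\le Cn^{3/2}r^3\delta^{1/2}$. The cancellation in Lemma~\ref{lem:subst}(c) and the truncation add at most $C\sqrt ne^{-r}$. By \eqref{eq:ntk} again, each layer after $j$ adds at most $C\sqrt n\,\delta^{1/2}$ to the distance between the two final signals. So $\|y_n(a)-y_n(a')\|_\infty\le N\delta_{L-1}^{1/2}$, and we conclude as in \eqref{eq:suptol2}. \qed

\section{Proof of Theorem~\ref{thm:relu}}
\label{app:relu}

Let $T=\lceil B\log^3N\rceil$ and $\ell_k=\lceil T\sigma_k\rceil$.

\paragraph{Sparse marks.}
We first recall the argument of \citet{robson}. If a binary word $v$ is indexed by $-2\ell,\dots,-1$, then one of its extensions $v0,v1$ has no period at most $\ell$. Indeed, periods $i,j\le\ell$ for the two extensions would give $0=v_{-i}=v_{-i-j}=v_{-j}=1$. A word with no such period is not constant, and its occurrences in any sequence are more than $\ell$ apart.

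Let $E_0,E_0'$ be the supports of $a,a'$. Given distinct finite sets $E_{k-1},E_{k-1}'$, let $v$ consist of the $2\ell_k$ symbols preceding the first difference of their indicator sequences. Let $w^k$ be an extension of $v$ with no period at most $\ell_k$, indexed by $I_k=\{-2\ell_k,\dots,0\}$. Define $E_k$ as the set of right endpoints of the occurrences of $w^k$ in the indicator sequence of $E_{k-1}$, and $E_k'$ likewise. These sets are finite and $\ell_k$-separated, and exactly one of them contains the position of the first difference.

We now construct ReLU layers with $\|W_k\|\le\exp(T^C)$, and normalize them at the end. Each layer passes on a constant channel equal to $1$. We also construct vectors $f_k$ and even probability densities $\rho_k$ supported in $[-\frac12,\frac12]$, with $\|f_k\|,\|\rho_k\|_\infty\le N^{CB}$, such that
\begin{equation}\label{eq:marks}
\Big\|\langle f_k,z_k(a)\rangle-\sum_{i\in E_k}\rho_k(\cdot-i)\Big\|_\infty\le\varepsilon_k,
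\end{equation}
and likewise for $a'$ and $E_k'$. Below, we write $u=i+t$ with $i\in\Z$ and $|t|\le\frac12$.

\paragraph{First layer.}
For $o\in I_1$, let $d_o(u)=|w^1_o-(h_{1/T}*\bar a)(u+o)|$. As the convolution takes values in $[0,1]$, this is an affine function of it. Choose $j$ with $w^1_j\ne w^1_{j+1}$, and consider the unit
\[
\relu\Big(\tfrac14-\sum_{o\in I_1}d_o(u)-d_j(u+\tfrac14)-d_{j+1}(u-\tfrac14)\Big).
\]
If $i\notin E_1$, some $d_o(u)$ is at least $\frac13$, and the unit is zero. If $i\in E_1$, the last two terms equal $\Lambda(T(\frac14-t))$ and $\Lambda(T(\frac14+t))$ up to $O(e^{-cT^2})$, where $\Lambda$ is the Gaussian tail. The unit is then zero for $|t|\ge\frac14$, while $\sum_od_o(u)=O(e^{-cT^2})$ for $|t|\le\frac14$. Up to such errors, the unit therefore equals
\[
\mathbf 1\{i\in E_1\}\ \relu\Big(\tfrac14-\Lambda\big(T(\tfrac14-t)\big)-\Lambda\big(T(\tfrac14+t)\big)\Big).
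\]
This function of $t$ is even and has integral at least $c$. We normalize it to obtain $\rho_1$. Lemma~\ref{lem:read}, with parameter $3T^2$, computes the argument of the unit from a patch of $x_0$ within $e^{-T}$. Thus \eqref{eq:marks} holds with $\varepsilon_1\le Ce^{-T}$.

\paragraph{Next layers.}
Assume \eqref{eq:marks} at layer $k\ge1$. Put $\sigma=\sigma_k$, $\eta=1/(16\sigma^2)$, and
\[
\psi=\frac{h_\sigma*\rho_k}{(h_\sigma*\rho_k)(0)},\qquad\Psi=\sum_{j\in E_k}\psi(\cdot-j).
\]
The denominator is at least $c/N$. We have $\psi(v)=e^{-v^2/(2\sigma^2)}\,\E\cosh(vZ/\sigma^2)$ for a random variable with $|Z|\le\frac12$. Hence
\begin{equation}\label{eq:psi}
e^{-v^2/(2\sigma^2)}\le\psi(v)\le e^{-3v^2/(8\sigma^2)},\qquad\text{and so}\quad\psi(v)\le1-\eta\ \text{ for }|v|\ge\tfrac12.
\end{equation}
Since $E_k$ is $T\sigma$-separated, only its nearest point contributes to $\Psi$, up to $O(e^{-cT^2})$.

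A translate of $I_{k+1}$ contains at most $\nu=\lceil3B\rceil$ points of $E_k$. Let $O_*\ne\emptyset$ be the support of $w^{k+1}$. By inclusion--exclusion,
\begin{equation}\label{eq:incl}
\mathbf 1\{i\in E_{k+1}\}=\sum_{O_*\subseteq O\subseteq I_{k+1},\ |O|\le\nu}(-1)^{|O\setminus O_*|}\ \mathbf 1\{i+O\subseteq E_k\}.
\end{equation}
There are at most $N^{CB}$ terms. For each of them, consider the unit
\[
\relu\Big(\frac1{|O|}\sum_{o\in O}\Psi(u+o)-1+\frac\eta\nu\Big).
\]
If $i+o\notin E_k$ for some $o\in O$, then $u+o$ is at distance at least $\frac12$ from $E_k$, and \eqref{eq:psi} applies. Up to $O(e^{-cT^2})$, the unit thus equals
\[
\mathbf 1\{i+O\subseteq E_k\}\ \relu\big(\psi(t)-1+\eta/\nu\big).
\]
This function of $t$ does not depend on $O$. It is even, vanishes for $|t|\ge\frac12$, and has integral at least $c\eta\nu^{-3/2}\ge N^{-C}$ by \eqref{eq:psi}. We normalize it to obtain $\rho_{k+1}$, and take for $f_{k+1}$ the signs in \eqref{eq:incl} divided by this integral.

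The offsets satisfy $|o|\le3T^2\sigma$. So Lemma~\ref{lem:read}, rescaled by $\sigma$, computes each $\Psi(u+o)$ from a patch of $\langle f_k,x_k\rangle$ within $N^{CB}(\varepsilon_k+e^{-T})$, using weights of norm at most $\exp(T^C)$. This gives \eqref{eq:marks} at layer $k+1$, with $\varepsilon_{k+1}\le N^{CB}(\varepsilon_k+e^{-T})$ and constants independent of $k$. As $n\le\log_2N$, the choice of $T$ yields $\varepsilon_k\le e^{-T/2}$ for all $k\le n$.

\paragraph{Conclusion.}
By symmetry, let $i\in E_n\setminus E_n'$. Define $\Psi,\Psi'$ as above at layer $n$, where $\sigma=N$. By \eqref{eq:psi}, $\Psi-\Psi'\ge\eta/2$ on $[i-\frac18,i+\frac18]$. Hence $\langle f_n,x_n(a)-x_n(a')\rangle\ge cN^{-3}$ on this interval, and $\|x_n(a)-x_n(a')\|\ge N^{-CB}$. Finally, divide each $W_k$ by its norm. By positive homogeneity, this multiplies the output by at least $\exp(-nT^C)$, which proves the theorem. \qed

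\end{document}
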